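# Computing local proximal points of nonconvex functions: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Hare and Sagastizábal proposed a cutting-plane method for computing a proximal point of a prox-bounded lower-$\mathcal C^2$ function from function values and subgradients. The method divides the prox-parameter between a convexification term and a stabilizing term, and adjusts the division as it runs.

We give a short convergence proof by writing each subproblem as the minimization of a maximum of paraboloids. One inequality for this maximum confines the iterates, makes the steps vanish, identifies the limit and justifies the stopping test. For a large enough prox-parameter, and once the convexification is sufficient, the limit minimizes the proximal objective over a ball on which the function is weakly convex. Two provisos missing from the original statements are needed: this minimizer must be global, and the short-step rule of the implementable algorithm must not drive the iterates out of the ball. We give explicit conditions that ensure both, and counterexamples showing that neither can be dropped.

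**Keywords** Nonconvex optimization, nonsmooth optimization, proximal point, bundle method, lower-$\mathcal C^2$

**AMS Subject Classification** Primary: 90C26, 49J52; Secondary: 65K10.

## 1 Introduction and motivation

A proximal method for a function $f$ known only through a black box needs an inner procedure that approximates

$$p_Rf(x^0):=\operatorname{argmin}_w F(w),\qquad F(w):=f(w)+\tfrac R2|w-x^0|^2 .$$

For convex $f$, the null steps of a bundle method do this [1], [2]. Hare and Sagastizábal [7] extended the procedure to lower-$\mathcal C^2$ functions. They write $R=\eta_n+\mu_n$, build a cutting-plane model of $f+\frac{\eta_n}2|\cdot-x^0|^2$, and increase $\eta_n$ by a factor exceeding $\Gamma>1$ whenever the data reveal nonconvexity. Their main results are Theorem 14, on this basic scheme, and Theorem 16, on its implementable form CompProx. (Numbers refer to the manuscript version of [7]; we have not compared it with the journal version.)

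We reprove both results. Suppose that $f$ is $K$-Lipschitz and $f+\frac\rho2|\cdot|^2$ is convex on the closure of the ball $B=B_\varepsilon(x^0)$. Let $p$ minimize $F$ over $\bar B$.

- The basic scheme, started at $\eta_0=0$, converges if $R>K/\varepsilon+\Gamma\rho$. It converges to $p$ if $\eta_m\ge\rho$ and $R>K/\varepsilon+\eta_m$ for some $m$ (Theorem 6). The thresholds in [7] are $2K/\varepsilon+3\Gamma\rho$ and $4K/\varepsilon+3\eta_m$.
- Let CompProx run with zero stopping tolerance, no limit on short steps, and a floor $\tau$ for $\mu_n$ such that $R\ge\tau+\Gamma\rho$. It stops at $p$ or converges to $p$, provided that its iterates stay in $B$. They do stay if $R\ge2\rho$ and $\tau>K/\varepsilon$ (Theorem 8).

These statements depart from those of [7] in two ways, because Theorems 14(ii) and 16 of [7] are false as written. First, their hypotheses do not make $p$ a global minimizer of $F$. Second, when $\tau$ is very small, CompProx can leave $B$ and stop at a wrong point. With the two corresponding provisos we recover every conclusion of both theorems (Corollary 9). Neither proviso is needed if $f+\frac\rho2|\cdot|^2$ is finite and convex on the whole space.

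Section 2 fixes the setting. Section 3 contains the central argument, which Sections 4 and 5 apply to the basic scheme and to CompProx. The counterexamples are in Section 6 and play no part in the proofs.

### 1.1 Relation with past research on null steps

Following Correa and Lemaréchal [2, Sec. 4], the proof in [7] passes through abstract conditions on the models. It verifies them with quadratic programming multipliers, takes a subgradient inequality to the limit along a subsequence, and identifies the limit through the theory of prox-regular functions. Separate estimates handle localization and stopping. Related analyses appear in [6] and [8].

In the convex case, quantitative treatments [9], [3] track the optimal value of the subproblem instead. They have been extended to globally weakly convex functions with known modulus [10], [11]. The shortest such treatment that we know, and the closest to ours, is that of Liao and Zheng [12, Sec. 3]. The mechanism of Proposition 4 is theirs and their predecessors': the optimal values increase, so the steps vanish, so the newest cut closes the gap. The analysis in [12] assumes a fixed parameter, a global minorant and an aggregate cut. It then bounds the model error by an upper estimate of $f$, and the distance to the solution by strong convexity of $F$.

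Our proof needs no aggregate cut, multiplier or model error, and it reaches $p$ without subsequences. The simplification comes from treating the cuts as paraboloids and using one inequality for every purpose, including the localization and stopping questions that the convex theory does not cover. Quadratic cuts are familiar in strongly convex minimization [4], [5]. Here they are only a rewriting of the subproblem of [7].

One assertion needs a further idea. In [7, Thm. 14(i)], convergence of the whole sequence is inferred from boundedness and vanishing steps, which do not suffice. Proposition 5 supplies a proof, using Helly's theorem and Ostrowski's connectedness argument [14].

## 2 Basic definitions and past results

### 2.1 Local convexification

Translate so that $x^0=0$. Fix $\varepsilon\in(0,\infty]$ and let $B:=\{w\in\mathbb R^N:|w|<\varepsilon\}$, with $1/\infty=0$. We assume throughout:

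**(A)** The function $f$ is finite on $\bar B$ and Lipschitz on its bounded subsets, and $f+\frac\rho2|\cdot|^2$ is convex on $\bar B$, where $0\le\rho<R$.

If $f$ is lower-$\mathcal C^2$ near $0$, such $\varepsilon$ and $\rho$ exist [16, Thm. 10.33]. Together with a Lipschitz constant $K$ on $\bar B$, they are the constants used in [7].

Under (A), the limiting subgradients of $f$ are bounded on bounded subsets of $B$, by $K$ when $\varepsilon<\infty$. The subgradient inequality for $f+\frac\rho2|\cdot|^2$ reads

$$f(w)\ge f(x)+\langle g,w-x\rangle-\tfrac\rho2|w-x|^2\qquad(x\in B,\ g\in\partial f(x),\ w\in\bar B).\tag{1}$$

### 2.2 Local and global proximal points

Since $F$ is continuous and strongly convex on $\bar B$, it has a unique minimizer $p$ there. We call $p$ the *local proximal point*. If $\varepsilon=\infty$, then $p_Rf(0)=\{p\}$.

**Lemma 1 (Global minimality)** *Let $\varepsilon<\infty$ and let $f$ be prox-bounded, so that $f\ge f(0)-\beta-\frac r2|\cdot|^2$ for some $\beta,r\ge0$. If $R>r+2\beta/\varepsilon^2$, then $p_Rf(0)=\{p\}$.*

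*Proof.* For $|w|>\varepsilon$ we have $F(w)\ge f(0)-\beta+\frac{R-r}2\varepsilon^2>F(0)\ge F(p)$. □

### 2.3 The models of Hare and Sagastizábal

At each iterate $x^i$ the black box returns $f(x^i)$ and some $g^i\in\partial f(x^i)$. Start with $I_0=\{0\}$. Given $\eta_n\in[0,R)$ and $\mu_n:=R-\eta_n$, set

$$\varphi_n(w):=\max_{i\in I_n}\Big\{f(x^i)+\tfrac{\eta_n}2|x^i|^2+\langle g^i+\eta_nx^i,w-x^i\rangle\Big\},\qquad Q_n:=\varphi_n+\tfrac{\mu_n}2|\cdot|^2 .$$

The next iterate $x^{n+1}$ is the minimizer of $Q_n$, and $v_n:=Q_n(x^{n+1})$. Let $J_n\subset I_n$ be the set of indices attaining the maximum at $x^{n+1}$. The next index set is any set with

$$\{0,n+1\}\cup J_n\subset I_{n+1}\subset\{0,\dots,n+1\}.$$

The nonconvexity visible in the bundle is measured by

$$\tilde\eta_n:=\max_{i,j\in I_n,\ x^i\ne x^j}\frac{f(x^i)+\langle g^i,x^j-x^i\rangle-f(x^j)}{\frac12|x^j-x^i|^2},$$

with $\max\emptyset=-\infty$. By (1),

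$$\tilde\eta_n\le\rho\quad\text{whenever the bundle points lie in }B.\tag{2}$$

For a fixed $\Gamma>1$, the *basic scheme* updates the parameter by

$$\eta_n:=\eta_{n-1}\ \text{ if }\tilde\eta_n\le\eta_{n-1},\qquad\eta_n:=\Gamma\tilde\eta_n\ \text{ otherwise.}\tag{3}$$

We call the $n$th model *consistent* if $\eta_n\ge\tilde\eta_n$. The initial model is consistent, and so is every model produced by (3).

## 3 Main idea and results

Move the term $\frac{\mu_n}2|w|^2$ inside the maximum. Expanding the squares gives $Q_n=\max_{i\in I_n}q_i^n$, where

$$q_i^n(w):=f(x^i)+\langle g^i,w-x^i\rangle+\tfrac R2|w|^2-\tfrac{\eta_n}2|w-x^i|^2 .$$

This *cut* is a paraboloid with Hessian $\mu_nI$. At $x^i$ it has value $F(x^i)$ and gradient $G^i:=g^i+Rx^i$. Consistency says exactly that $Q_n(x^j)\le F(x^j)$ for all $j\in I_n$.

**Lemma 2 (Paraboloid cuts)** *For $i\in I_n$,*

$$q_i^n(w)\ge F(x^i)-|G^i|\,|w-x^i|+\tfrac{\mu_n}2|w-x^i|^2\qquad\text{for all }w,\tag{4}$$

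$$q_i^n(w)\le F(w)+\tfrac{\rho-\eta_n}2|w-x^i|^2\qquad\text{if }x^i\in B,\ w\in\bar B.\tag{5}$$

*Moreover,*

$$\max_{i\in J_n}q_i^n(w)\ge v_n+\tfrac{\mu_n}2|w-x^{n+1}|^2\qquad\text{for all }w.\tag{6}$$

*Proof.* Expanding $q_i^n$ at $x^i$ gives (4), and (5) restates (1).

Some $i\in J_n$ satisfies $\langle\nabla q_i^n(x^{n+1}),w-x^{n+1}\rangle\ge0$, since otherwise a small move from $x^{n+1}$ towards $w$ would decrease $Q_n$. Expanding this $q_i^n$ at $x^{n+1}$ gives (6). □

The rest of the argument consists of choosing $w$ in (6).

**Lemma 3 (Location of the next iterate)** *The inequality*

$$\tfrac{\mu_n}2|w-x^{n+1}|^2\le F(w)-v_n\tag{7}$$

*holds at every bundle point $w$ if the model is consistent. It holds at every $w\in\bar B$ if the bundle points lie in $B$ and $\eta_n\ge\rho$. For a consistent model,*

$$|x^{n+1}|\le|g^0|/\mu_n .\tag{8}$$

*Proof.* In both cases $Q_n(w)\le F(w)$, by consistency or by (5), so (6) gives (7). Now use (7) at $w=0$ and then (4) with $i=0$:

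$$\tfrac{\mu_n}2|x^{n+1}|^2\le F(0)-v_n\le F(0)-q_0^n(x^{n+1})\le|g^0|\,|x^{n+1}|-\tfrac{\mu_n}2|x^{n+1}|^2 .$$

This is (8). □

Call an infinite run *settled* if all its iterates lie in $B$ and, for all large $n$, the models are consistent with constant parameters $\eta_n=\eta$ and $\mu_n=\mu>0$. For those $n$ the cuts do not depend on $n$, and we write them as $q_i$.

**Proposition 4 (Convergence to the local proximal point)** *In a settled run, $|x^{n+1}-x^n|\to0$, and $v_n$ and $F(x^n)$ have a common finite limit $v$. If $\eta\ge\rho$, then $x^n\to p$ and $v=F(p)$.*

*Proof.* Let $n$ be large. Since $J_{n-1}\subset I_n$, inequality (6) for iteration $n-1$ at $w=x^{n+1}$ gives

$$v_n\ge v_{n-1}+\tfrac\mu2|x^{n+1}-x^n|^2 .$$

By (7), $v_n\le F(0)$. Hence $v_n$ converges and the steps vanish.

By (8) the iterates are bounded, so $|G^n|\le L$ for some $L$. Since $n\in I_n$, inequalities (7) and (4) give

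$$0\le F(x^n)-v_n\le F(x^n)-q_n(x^{n+1})\le L|x^{n+1}-x^n|\to0 .$$

If $\eta\ge\rho$, then (7) applies at $w=p$:

$$\tfrac\mu2|x^{n+1}-p|^2\le F(p)-v_n\le F(x^n)-v_n\to0 .\qquad\square$$

## 4 Convergence of the basic scheme

Rule (3) may leave $\eta_n$ below $\rho$ forever, and then the cuts need not lie below $F$. The next result covers this case and is used only for Theorem 6(i). It relies on Helly's theorem [15, Thm. 21.6]: if finitely many convex subsets of $\mathbb R^N$ have no common point, then some $N+1$ or fewer of them have none.

**Proposition 5 (Existence of a limit)** *The iterates of every settled run converge.*

*Proof.* By Proposition 4 we may assume $\eta<\rho$, and $F=v$ at every cluster point. We show that there are only countably many cluster points.

The sets $\{d:\langle\nabla q_i(x^{n+1}),d\rangle<0\}$, $i\in J_n$, have no common point. By Helly's theorem and the proof of (6), we may therefore replace $J_n$ in (6) by indices $i_0(n),\dots,i_N(n)\in J_n$ that do not depend on $w$.

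Given a cluster point $x$, choose a subsequence along which $x^{n+1}\to x$ and each $i_k(n)$ is either constant or tends to infinity. Let $S(x)$ be the finite set of constant indices. These indices are active, so $q_i(x)=v$ for $i\in S(x)$. For the other indices $F(x^{i_k(n)})-v_n\to0$, so $x^{i_k(n)}\to x$ by (7).

Let $y$ be a cluster point with $S(y)=S(x)$. Take $w=y$ in (6) and pass to the limit along the subsequence chosen for $x$. The constant indices contribute $q_i(y)=v$, and the others are bounded by (5). Thus

$$v+\tfrac\mu2|y-x|^2\le v+\tfrac{\rho-\eta}2|y-x|^2 .$$

Since $\mu+\eta=R>\rho$, we get $y=x$. So the cluster points are labelled injectively by finite sets of integers, and there are countably many.

Suppose $x\ne y$ were two of them. For each $t\in(0,|x-y|)$, the sequence would cross the sphere of radius $t$ about $x$ infinitely often with vanishing steps, and so would have a cluster point on it. This would give uncountably many. Hence the bounded sequence $\{x^n\}$ has exactly one cluster point. □

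**Theorem 6 (Basic scheme)** *Assume (A), and update the parameters by (3).*

*(i) If $\eta_0\le\Gamma\rho$ and $R>|g^0|/\varepsilon+\Gamma\rho$, then the run is settled and $\{x^n\}$ converges.*

*(ii) If $\eta_m\ge\rho$ and $R>|g^0|/\varepsilon+\eta_m$ for some $m$, then the run is settled, $\eta_n=\eta_m$ for $n\ge m$, $x^n\to p$ and $v_n\to F(p)$.*

*Proof.* Put $\hat\eta:=\Gamma\rho$ in case (i) and $\hat\eta:=\eta_m$ in case (ii). Suppose $x^0,\dots,x^n\in B$. By (2) and (3), $\eta_n\le\hat\eta$. Indeed, in case (i) no update exceeds $\Gamma\rho$, and in case (ii) the parameters are nondecreasing and cannot change after iteration $m$. Hence $\mu_n>|g^0|/\varepsilon$, and (8) gives $x^{n+1}\in B$.

By induction, all iterates lie in $B$ and all $\eta_n\le\hat\eta$. Each change makes $\eta_n$ positive and greater than $\Gamma\eta_{n-1}$, so there are finitely many changes. The run is therefore settled, and Propositions 4 and 5 apply. □

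**Remark 7** Theorem 14 of [7] also asserts its auxiliary conditions (3a)–(3e) and (6). Each is contained in what we have proved.

- Conditions (3a) and (3d) say that $\varphi_n$ is convex and dominates the newest linearization. This holds by construction.
- Condition (3b), $\varphi_n(0)\le f(0)$, follows from consistency.
- Condition (3e) says that the parameters are eventually constant.
- Condition (3c) is $Q_{n+1}\ge v_n+\frac{\mu_n}2|\cdot-x^{n+1}|^2$ with $\frac{\mu_n}2|\cdot|^2$ subtracted from both sides. As in [7, Prop. 11(iii)], it is obtained when $\eta_{n+1}=\eta_n$, and then it follows from our (6).
- Their condition (6), asserted in case (ii), is $Q_n\le F$ near $p$. It follows from our (5), since $p\in B$ by (8).

## 5 The implementable algorithm

We state CompProx with the settings of [7, Thm. 16]: the stopping tolerance is zero and short steps are unlimited. We write $\delta>0$ for $\mathrm{MIN}_{length}$ and $\tau\in(0,R]$ for $\mathrm{TOL}_\mu$.

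**Algorithm (CompProx)** Set $\eta_0=0$ and $\mu_0=R$. For $n=0,1,\dots$:

1. Compute $x^{n+1}$.
2. Call the black box and choose $I_{n+1}$.
3. If $|x^{n+1}-x^i|<\delta$ for some $i\in I_n$, the step is *short*: set $\mu_{n+1}:=\max\{\mu_n/2,\tau\}$. Otherwise compute $\eta_{n+1}$ by (3). In both cases keep $\eta_{n+1}+\mu_{n+1}=R$.
4. If $\mu_{n+1}<\tau$, exit with failure.
5. If $\mu_{n+1}=\mu_n$ and $f(x^{n+1})+\frac{R-\tau}2|x^{n+1}|^2\le\varphi_n(x^{n+1})$, stop and return $x^{n+1}$.

In our notation the inequality in Step 5 is

$$\big[F(x^{n+1})-v_n\big]+\tfrac{\mu_n-\tau}2|x^{n+1}|^2\le0 .\tag{9}$$

**Theorem 8 (CompProx)** *Assume (A) and $R\ge\tau+\Gamma\rho$.*

*(i) If the iterates stay in $B$, then CompProx either returns $p$ at Step 5, or runs forever with $x^n\to p$ and $v_n\to F(p)$.*

*(ii) The iterates stay in $B$ if $\varepsilon=\infty$, or if $R\ge2\rho$ and $\tau>|g^0|/\varepsilon$.*

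*Proof.* While the iterates are in $B$, (2) shows that rule (3) cannot lower $\mu_n$ to a value below $R-\Gamma\rho\ge\tau$. Hence $\tau\le\mu_{n+1}\le\mu_n$, and Step 4 is never triggered.

(i) If $\mu_{n+1}=\mu_n$, then model $n+1$ is consistent. For either (3) was applied, or the step was short, in which case $\mu_{n+1}=\tau$ and $\eta_{n+1}\ge\rho$.

Suppose the run is infinite. Each change of parameters halves $\mu_n$, sets it to $\tau$, or makes $\eta_{n+1}>\Gamma\eta_n$. There are therefore finitely many changes, and the run is settled. By Proposition 4 the steps vanish, so eventually they are all short, which forces $\mu=\tau$. Then $\eta\ge\rho$, and Proposition 4 gives the result.

Suppose the algorithm stops at Step 5. The bracket in (9) is nonnegative, because model $n+1$ is consistent and contains the unchanged cuts of $J_n$. If $\mu_n>\tau$, the step was not short, so $x^{n+1}\ne0$ and (9) fails. Thus $\mu_n=\tau$ and $\eta_n\ge\rho$. Now (9) and (7) give $F(x^{n+1})\le v_n\le F(p)$, so $x^{n+1}=p$.

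(ii) Only $\varepsilon<\infty$ needs proof. Suppose $x^0,\dots,x^n\in B$. After a short step, $\eta_n\ge\min\{R/2,R-\tau\}\ge\rho$, so model $n$ is consistent whichever update produced it. By (8), $|x^{n+1}|\le|g^0|/\tau<\varepsilon$. □

**Corollary 9 (The theorems of [7])** *Let $f$ be prox-bounded and lower-$\mathcal C^2$ near $x^0$, with constants $\varepsilon,K,\rho$ as in Subsection 2.1. Let $\eta_0=0$, as in [7].*

*(a) If $R>2K/\varepsilon+3\Gamma\rho$, the basic scheme converges.*

*(b) If $\eta_m\ge\rho$ and $R>4K/\varepsilon+3\eta_m$ for some $m$, the basic scheme satisfies $x^n\to p$ and $v_n\to F(p)$.*

*(c) Let $R>4K/\varepsilon+3\Gamma\rho$ and $R\ge\tau+\Gamma\rho$. If the iterates of CompProx stay in $B$, then it returns $p$ or satisfies $x^n\to p$ and $v_n\to F(p)$. They stay in $B$ whenever $\tau\ge R/4$.*

*In (b) and (c), $p_Rf(x^0)=\{p\}$ if $R$ also satisfies the bound of Lemma 1.*

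*Proof.* Since $|g^0|\le K$, Theorems 6 and 8 apply. In (c) we have $R\ge2\rho$ and $R/4>K/\varepsilon$. □

With Remark 7, parts (a) and (b) give [7, Thm. 14], and part (c) gives [7, Thm. 16], subject to the two provisos. Since $K$ may always be enlarged, [7, Thm. 14] holds as written if $K$ is chosen with $4K/\varepsilon\ge r+2\beta/\varepsilon^2$. The condition $\tau\ge R/4$ includes the value $\tau=3R/4$ used in most experiments of [7]. Taking $\varepsilon=\infty$ in Theorem 8 gives the semi-convex result [7, Ex. 17] with no proviso.

## 6 Counterexamples

In both examples $f$ is lower-$\mathcal C^2$ on the whole space and prox-bounded with threshold $0$, and $\Gamma=2$.

**Example 10 (The limit need not be a global proximal point)** Let $f:\mathbb R\to\mathbb R$ be smooth with compact support, with $f(w)=w-w^2/2$ on $[-1,1]$ and $f(2)=-100$. Take $\varepsilon=\rho=1$, $K=2$, $R=15$ and $\tau=4$.

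The basic scheme gives $x^1=-1/15$, $\tilde\eta_1=1$ and $\eta_1=2$, so the hypotheses of [7, Thm. 14(ii)] hold with $m=1$. Those of [7, Thm. 16] hold as well. By Corollary 9, both methods find $p=-1/14$. However, $F(p)=-1/28$ and $F(2)=-70$.

The error enters in [7, Thm. 4], where the proximal mapping of $f$ is identified with that of its restriction to the ball.

The proof of [7, Thm. 16] confines the iterates by an estimate that requires $\eta_n\le\Gamma\rho$, and short steps can violate this bound. The next example shows that the conclusion itself can fail. It starts from the standard hard function for subgradient methods [13, Sec. 3.2.1].

**Example 11 (CompProx may leave the ball)** Take $R=1$, $\varepsilon=10$, $K=2$ and $\rho=1/100$. The inequalities of [7, Thm. 16] then hold for every $\tau\le1/2$. Consider runs that keep all cuts and use $\mu_n=2^{-n}$. For a convex function, each cut lies below the proximal objective everywhere and is nonincreasing in $n$.

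*Part I: for some convex $2$-Lipschitz function, an iterate leaves $\bar B$.* Put $s_n:=n^{-3}/20$. Choose $k\ge4$ such that $2^{-n-1}(70/s_n)^2\le10s_n$ for all $n\ge k$. On $\mathbb R^{2k}$ let $h(w):=\max_jw_j$, and let the black box return the coordinate vector $e_j$ with the least maximizing index. Then $H:=h+\frac12|\cdot|^2\ge-1/(4k)$. If an iterate leaves $\bar B$ we are done, so suppose that none does.

Each $x^{n+1}$ lies in the span of the earlier points and subgradients. By induction, $g^i\in\{e_1,\dots,e_{i+1}\}$ for $i<k$. Since $q_i^n(w)\le\langle g^i,w\rangle+\frac12|w|^2$, evaluation at $-(e_1+\dots+e_k)/k$ gives $v_{k-1}\le-1/(2k)$.

On the other hand, (4) gives $v_n\ge-1/(4k)-11|x^{n+1}-x^i|$ for $i\le n$. Applying this to consecutive terms of a convergent subsequence yields $\limsup v_n\ge-1/(4k)$. As $\sum_{n\ge k}n^{-3}<1/(4k)$, there is an $n\ge k$ with

$$v_n-v_{n-1}>n^{-3}=20s,\qquad s:=s_n .$$

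In particular $x^n$ differs from all earlier iterates, since otherwise $Q_n\le Q_{n-1}$.

Now add one variable and consider the convex $2$-Lipschitz function $h(w)+s\max\{t,0\}$. Let the black box return $(g^i,0)$ at $(x^i,0)$ for $i<n$, and $(g^n,s)$ at $(x^n,0)$. The new run reproduces the points $(x^i,0)$ for $i\le n$, and then minimizes

$$\max\Big\{\max_{i<n}q_i^n(w),\ q_n^n(w)+st\Big\}+2^{-n-1}t^2 .$$

For $|t|\le10$ this is at least $v_n-10s>v_{n-1}+10s$. At $(x^n,-70/s)$ it is at most $v_{n-1}+10s$, because $q_n^n(x^n)=H(x^n)\le60$ and $v_{n-1}\ge q_0^{n-1}(x^n)\ge-10$. So the next iterate has $|t|>10$.

*Part II: the algorithm stops at a wrong point.* Let $\hat h$ be the function from Part I, let $y=x^{m+1}$ be its first iterate outside $\bar B$, and let $g\in\partial\hat h(y)$. Choose a smooth, compactly supported $b\ge0$ that vanishes on $\bar B$ and has $\nabla b(y)=-g-y$. Set $f:=\hat h+b$, and let the black box return $-y\in\partial f(y)$ at $y$. The proximal point of $\hat h$ has norm at most $2$, so it is also the unique global proximal point of $f$.

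Run CompProx with $\delta>|y|$ and $\tau=2^{-m-1}$. Since $0\in I_n$, every step is short, and the algorithm reproduces the run up to $y$. The cut at $y$ is $F(y)+\frac\tau2|\cdot-y|^2$, and no earlier cut exceeds $F(y)$ at $y$. Hence $x^{m+2}=y$ and $v_{m+1}=F(y)$. Test (9) is satisfied, and CompProx returns $y$, although $|y|>10$.

## References

1. Auslender, A.: Numerical methods for nondifferentiable convex optimization. Math. Programming Stud. **30**, 102–126 (1987)
2. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
3. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. arXiv:2105.07874
4. Drusvyatskiy, D., Fazel, M., Roy, S.: An optimal first order method based on optimal quadratic averaging. arXiv:1604.06543
5. Guigues, V., Washington, A.: Bundle methods with quadratic cuts for deterministic and stochastic strongly convex optimization problems. arXiv:1711.04650
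6. Hare, W., Planiden, C.: Computing proximal points of convex functions with inexact subgradients. arXiv:1611.00724
7. Hare, W., Sagastizábal, C.: Computing proximal points of nonconvex functions. Manuscript; journal version in Math. Program. **116**, 221–258 (2009)
8. Hare, W., Sagastizábal, C.: A redistributed proximal bundle method for nonconvex optimization. SIAM J. Optim. **20**, 2442–2473 (2010)
9. Kiwiel, K.C.: Efficiency of proximal bundle methods. J. Optim. Theory Appl. **104**, 589–603 (2000)
10. Liang, J., Monteiro, R.D.C., Zhang, H.: Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896
11. Liao, F.-Y., Zheng, Y.: A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804
12. Liao, F.-Y., Zheng, Y.: Revisiting proximal bundle methods: improved rates under Hölder smoothness. arXiv:2609.15806
13. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
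14. Ostrowski, A.M.: Solution of Equations and Systems of Equations, 2nd edn. Academic Press (1966)
15. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
16. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
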